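# Coordinated optimization of many visual cortical maps: aperiodic pinwheel ground states in the near-threshold limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that optimize the map of orientation preference (OP) jointly with other feature maps have so far favored stripes and periodic pinwheel crystals. Measured OP maps are aperiodic and contain about $\pi$ pinwheels per hypercolumn. Reichl et al. asked whether this mismatch is inherent in coordinated optimization. We study their Swift–Hohenberg energy with the low order product-type coupling, for one OP map and $m$ unbiased scalar maps of longer wavelengths that interact only through the OP map. We work in the near-threshold limit, with an OP map that is sufficiently weak relative to the others, and in explicit ranges of the coupling strength. For two families of wavelengths we determine the global minimizers among all translation invariant ensembles of fields, including the backreaction on the scalar maps. For almost every choice of wavelengths, one scalar map induces no pinwheels, two induce a pinwheel crystal, and three or more induce an aperiodic pinwheel layout. With $n(n-1)/2$ tuned wavelengths, the optimal OP map is a sum of $n$ plane waves of equal amplitude in any prescribed generic directions. Six tuned scalar maps suffice for a pinwheel density of exactly $\pi$. If $n$ grows through odd values and the directions become uniformly distributed, the density tends to $\pi$ and the pinwheel pattern converges to that of a Gaussian random wave. Minimizers of the full energy on sufficiently large tori converge locally in distribution to these ground states, along subsequences, as the threshold is approached.

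## Author Summary

The visual cortex represents several stimulus features on one sheet of tissue. Can competition between these representations make the best possible orientation map irregular? We give a mathematical model in which it can, although all interactions are local. Close to the onset of pattern formation, each additional feature map links two waves of a weak orientation map. Optimization arranges these links into a network, which we identify exactly for two families of column spacings. In a range of coupling strengths, three additional maps are enough to prevent the pinwheel pattern from repeating. With more maps and tuned spacings, the optimum also has the observed pinwheel density.

## Introduction

Orientation columns in the primary visual cortex are arranged around point defects called pinwheels. Their layout is aperiodic but obeys a common design across species, with a density close to $\pi$ per squared column spacing [1]. Models with long-range suppressive interactions reproduce this design through optima that are superpositions of many plane waves [1–3]. The mechanism is robust to the form of the long-range interaction [4]. It is also responsible for the realistic aperiodic optima of the elastic net [5].

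An alternative explanation is that irregularity arises from local interactions between different maps. Reichl and coworkers examined this idea for an OP map coupled to one scalar map, such as ocular dominance [6, 7]. Using amplitude equations for modes along three axes, and neglecting the backreaction on the scalar map, they showed that coupling can make pinwheel crystals optimal. None of their optima was aperiodic or had the observed density. They closed by asking whether the cause is the weakly nonlinear approximation, the small number of maps, or coordinated optimization itself. Their numerical sequel [8] included detuned wavelengths and up to three scalar maps, mostly with a high order gradient-type coupling. Stripes and crystals again dominated, which suggested that coordinated optimization alone cannot account for the observed layout.

Here we show that the simplest coupling energy of [7] has aperiodic, pinwheel-rich ground states in the near-threshold limit, once three or more scalar maps of generic longer wavelengths are present. With tuned wavelengths it also yields the density $\pi$. As in [7], the OP map must be weak relative to the scalar maps, and the coupling must lie in a suitable range. We do not truncate the set of modes or discard the backreaction, and we prove that the limit describes minimizers of the full energy.

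We first define the model and state the results. We then bound the energy of an arbitrary ensemble by the energy of a finite graph of resonant modes, and find the optimal graphs. Finally we show that the ground states are supported exactly on these graphs and analyze their pinwheels. The supporting harmonic analysis and the limit arguments are given in Methods.

## Results

### 1.1 Modeling an orientation map coupled to several scalar maps

The OP map is a complex field $z$ with wavelength $\Lambda=2\pi$. The scalar maps are real fields $o_1,\dots,o_m$ with wavenumbers $0<k_s<1$. On a square torus of side $L$, the energy per unit area is

$$
E=\Big\langle |(1+\Delta)z|^2-r_z|z|^2+\tfrac12|z|^4+\sum_{s=1}^m\Big[\tfrac12\big((k_s^2+\Delta)o_s\big)^2-\tfrac12 r\,o_s^2+\tfrac14o_s^4+\alpha\,o_s^2|z|^2\Big]\Big\rangle ,\tag{1}
$$

where brackets denote the spatial mean and $r,r_z,\alpha>0$. For $m=1$ this is the model of [7] with product-type coupling and zero bias. A *pinwheel* is a simple zero of $z$, that is, a zero with invertible derivative. The *pinwheel density* $\rho$ is the mean number of pinwheels per area $\Lambda^2$.

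We set

$$
o_s=\sqrt{r/3}\;u_s,\qquad z=\sqrt{\alpha r/3}\;\zeta,\qquad R=\frac{3r_z}{\alpha r},\qquad \nu=R-2m .
$$

At fixed $\nu$, small $\alpha$ means small $r_z/r$, which is the regime considered in [7]. The energy becomes

$$
\frac{9E}{r^2}+\frac{3m}2=\frac3r\Big\langle\alpha|(1+\Delta)\zeta|^2+\tfrac12\sum_s\big((k_s^2+\Delta)u_s\big)^2\Big\rangle+V,\tag{2}
$$

with

$$
V=\sum_s\big\langle\tfrac14u_s^4-\tfrac32u_s^2+\tfrac32\big\rangle+\alpha^2H,\qquad
H=\Big\langle\tfrac12|\zeta|^4-R|\zeta|^2+\sum_su_s^2|\zeta|^2\Big\rangle .\tag{3}
$$

As $r\to0$, the first term of (2) confines each field to its critical circle. We therefore define a *critical ensemble* to be a translation invariant probability distribution on smooth fields $(\zeta,u_1,\dots,u_m)$ on the plane, with finite fourth moments, such that

$$
(1+\Delta)\zeta=0,\qquad (k_s^2+\Delta)u_s=0.\tag{4}
$$

For an ensemble, brackets denote the expectation at the origin. Periodic, quasiperiodic and disordered layouts are all included. On finite sums of modes, $V$ is the potential of the third order amplitude equations. A *ground state* is a minimizer of $V$ among all critical ensembles.

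### 1.2 Ground states for two families of wavelengths

We identify $\mathbb R^2$ with $\mathbb C$. Unit vectors $\omega_0=1,\omega_1,\dots,\omega_N$ are called *generic* if $\omega_1,\dots,\omega_N$ are algebraically independent over $\mathbb Q$. Almost every choice is generic. Given generic vectors, we label each scalar map by a pair $s=\{i,j\}$ and give it the wavenumber $k_s=\frac12|\omega_i-\omega_j|$.

- **Family A (generic wavelengths).** Here $N=m\ge1$, the pairs are $\{0,j\}$ for $1\le j\le m$, and $\nu>-\sqrt m$. This family contains almost every $(k_1,\dots,k_m)\in(0,1)^m$.
- **Family B (tuned wavelengths).** Here $n=N+1\ge3$, all $m=n(n-1)/2$ pairs occur, and $1-n<\nu<n$.

**Theorem 1 (ground states).** *Fix wavenumbers and $\nu$ from family A or B. There is $\alpha_0>0$ such that for $0<\alpha<\alpha_0$ ground states exist and are mixtures of ergodic ground states. Up to a rotation or reflection, every ergodic ground state has the form*

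$$
\zeta=\sum_{j=0}^Na_je^{i(p_j\cdot x+\phi_j)},\qquad
u_{\{i,j\}}=\pm2\sqrt{\beta_{\{i,j\}}}\,\sin\frac{(p_i-p_j)\cdot x+\phi_i-\phi_j}{2}.\tag{5}
$$

*The phases $\phi_j$ are independent and uniform, all $a_j$ are positive, and $\beta_{\{i,j\}}=1-\frac23\alpha^2(|a|^2-a_ia_j)$.*

*In family A, $p_j\in\{\omega_j,\bar\omega_j\}$. If $m\ge2$, then $a_1=\dots=a_m$, and as $\alpha\to0$ the amplitudes converge to the solution of*

$$
a_1=ta_0,\qquad a_0^2=\frac{1-mt^2}{t(1-t^2)},\qquad \nu=\frac{1-m(2m-1)t^4}{t(1-t^2)},\qquad 0<t<\frac1{\sqrt m}.\tag{6}
$$

*In family B, $p_j=\omega_j$ and*

$$
a_j^2=\frac{\nu+n-1}{2n-1-\frac23\alpha^2(n-1)^3}\qquad\text{for all }j.\tag{7}
$$

We call fields of the form (5), with these wavevectors, *planforms*. Put $\nu_m=m-\frac1{m+1}$.

**Theorem 2 (pinwheel layout).** *After decreasing $\alpha_0$ if necessary, the ergodic ground states of Theorem 1 have the following properties.*

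1. *In family A there are no pinwheels if $m=1$, or if $m\ge2$ and $\nu>\nu_m$.*
2. *In family A with $m\ge2$ and $\nu<\nu_m$, and throughout family B, $0<\rho<\infty$. The pinwheels form a periodic crystal if $N=2$. If $N\ge3$, no nonzero translation maps all pinwheels to zeros of $\zeta$.*
3. *In family B with $n=4$, that is, with six scalar maps, there are generic directions for which $\rho=\pi$.*
4. *In family B, let $n\to\infty$ through odd values, with directions that become uniformly distributed on the circle and with $\alpha<\alpha_0$ for each $n$. Then $\rho\to\pi$. The pinwheel pattern converges in distribution to the zero set of the circular complex Gaussian field with covariance $J_0(|x-y|)$, where $J_0$ is the Bessel function.*

For three scalar maps in family A, the aperiodic range is $6-\sqrt3<R<35/4$. It includes $0.35\le\alpha r/r_z\le0.70$.

**Theorem 3 (full energy).** *Fix wavenumbers, $\nu$ and $\alpha<\alpha_0$ as above. Let $r\to0$ and $L\sqrt r\to\infty$. Take any global minimizers of (1), and view the rescaled fields from a uniformly chosen point of the torus. Every subsequence has a further subsequence that converges in distribution, in $C^1_{\rm loc}$, to a ground state. Moreover:*

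1. *In the aperiodic cases of Theorem 2, the length of the shortest nonzero translation preserving the pinwheel set tends to infinity.*
2. *In family B, let $\eta>0$ and fix a sufficiently large radius $\ell$. Eventually, in all but a fraction $\eta$ of the discs of radius $\ell$, the number of pinwheels per area $\Lambda^2$ is within $\eta$ of $\rho$.*

We record how genericity is used. The vectors $p_j$ in Theorem 1 are themselves generic. A Laurent polynomial with algebraic coefficients that vanishes at $(p_1,\dots,p_N)$ therefore vanishes identically. Scalar and cross products of the $p_j$ are such polynomials. Writing $G_j=p_j-p_0$, we obtain three facts.

- **(G1)** The $p_j$ are linearly independent over $\mathbb Q$. A Laurent monomial in $p_1,\dots,p_N$ never equals $-1$, and equals $1$ only if it is trivial. In particular, the $k_s$ are distinct and lie in $(0,1)$.
- **(G2)** If $i\ne j$ and $\{i,j\}\ne\{k,l\}$, then $|p_i-p_j|^2\ne\pm(p_i-p_j)\cdot(p_k-p_l)$. Such an identity would fail on setting $p_k=p_l$ with $p_i\ne p_j$.
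- **(G3)** The numbers $G_i\times G_j$, $1\le i<j\le N$, are linearly independent over the algebraic numbers. To isolate one coefficient, set all other $G_l$ to zero.

### 1.3 Amplitude potentials bound the energy of arbitrary ensembles

Consider an ergodic ensemble. We identify a random variable $f$ with the stationary field formed by its translates. Translations act unitarily on $L^2$, and the *spectrum* of $f$ is the support of its spectral measure. Let $\Pi_p$ be the projection onto the variables that are multiplied by $e^{ip\cdot x}$ under translation by $x$. By ergodicity, the range of $\Pi_p$ has dimension at most one, its elements have constant modulus, and $\Pi_0f=\langle f\rangle$. Put

$$
\kappa(f)=\langle|f|^4\rangle-2\langle|f|^2\rangle^2-|\langle f^2\rangle|^2 .
$$

**Lemma 1.** *Let $f\in L^4$ have spectrum on a circle centered at the origin, and let $A_p=\Pi_pf$.*

*(a) For $G\ne0$, $\ \Pi_G|f|^2=\sum_{p-p'=G}A_p\bar A_{p'}$. The sum has at most two terms.*

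*(b) If $\Sigma=-\Sigma$ is a finite subset of the circle and $f''=f-\sum_{p\in\Sigma}A_p$, then*
$$
\kappa(f)=\kappa(f'')-\sum_{p\in\Sigma}\big(|A_p|^4+2|A_p|^2|A_{-p}|^2\big).
$$

*(c) $\ \kappa(f)\ge-\sum_p\big(|A_p|^4+2|A_p|^2|A_{-p}|^2\big)$.*

The proof is in Methods. The lemma allows $f$ to have continuous spectrum. Its first use is to measure how far a scalar map is from a stripe pattern.

**Lemma 2.** *Let $u$ be a real field as in Lemma 1, with $\langle u^2\rangle=2\beta$. Let $B=\Pi_qu$ be a mode of largest modulus, and put $b=|B|^2\le\beta$. Define $D$ and $w$ by*
$$
D=\langle u^4\rangle-6\beta^2,\qquad u^2=2\beta+2\operatorname{Re}B^2+w .
$$
*Then $D\ge6\beta(\beta-b)$ and $\langle w^2\rangle\le\frac53D$. Also $\Pi_0w=\Pi_{\pm2q}w=0$.*

*Proof.* Lemma 1(c) gives
$$
\langle u^4\rangle\ge12\beta^2-3\sum_p|\Pi_pu|^4\ge12\beta^2-6b\beta,
$$
which is the first inequality. Lemma 1(a) gives $\Pi_{2q}u^2=B^2$, which yields the last assertion. By orthogonality,
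$$
\langle w^2\rangle=D+2(\beta^2-b^2)\le D+4\beta(\beta-b)\le\tfrac53D.\qquad\square
$$

### 1.4 Optimal graphs of resonant modes

A stripe pattern with wavevector $q$ couples OP modes whose wavevectors differ by $2q$. These couplings define a graph. For a finite simple graph $\Gamma$ with adjacency matrix $\mathcal A$ and amplitudes $a_p\ge0$ on its vertices, define

$$
F_\Gamma(a)=-\nu|a|^2-a^T\mathcal Aa+|a|^4-\tfrac12\sum_pa_p^4.\tag{8}
$$

The *admissible* graphs are the forests with $m$ edges in family A, and all simple graphs with $m$ edges in family B. Isolated vertices are allowed. Let $F_*$ be the infimum of (8) over admissible graphs and amplitudes.

**Lemma 3.** *The value $F_*$ is negative and is attained. In every minimizer the amplitudes are positive on one component and zero elsewhere.*

*In family A this component is a star with $m$ leaves. For $m\ge2$ the center has amplitude $a_0$ and every leaf has amplitude $a_1$, uniquely determined by (6). For $m=1$ the two amplitudes are unique up to exchange.*

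*In family B the component is the complete graph $K_n$, and $a_p^2=(\nu+n-1)/(2n-1)\in(0,1)$ on it.*

*Proof.* Fix the number of vertices; the resulting minimum will not depend on it. Minimizers exist because the quartic part of (8) is at least $\frac12|a|^4$. At a vertex with positive amplitude they satisfy

$$
\lambda a_p=(\mathcal Aa)_p+a_p^3,\qquad \lambda=2|a|^2-\nu.\tag{9}
$$

*Family A, $m\ge2$.* The star has largest eigenvalue $\sqrt m>-\nu$, so the minimum is negative. Take a minimizer and call a vertex of largest amplitude $0$. Root each tree, choosing $0$ as the root of its own tree. Reattach every child vertex to $0$. This gives a star and does not increase $F$, so we again have a minimizer.

Its leaves $1,\dots,m$ have positive amplitudes, since $\partial F/\partial a_j=-2a_0<0$ at $a_j=0$. Hence

$$
\lambda=a_j^2+\frac{a_0}{a_j}=a_0^2+\frac{a_1+\dots+a_m}{a_0}.\tag{10}
$$

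An isolated vertex of positive amplitude would have $a_p^2=\lambda>a_0^2$, which is impossible. Equation (10) also gives

$$
0\le a_0a_j(a_0^2-a_j^2)=a_0^2-a_j(a_1+\dots+a_m)<a_0^2-a_j^2 .
$$

Thus $a_j<a_0$ and $a_0a_j<1$, and $a_j(a_j+a_l)\le a_0^2$ for distinct leaves $j,l$. If $a_j\ne a_l$, subtracting their equations gives $a_ja_l(a_j+a_l)=a_0$. But the left side is at most $a_la_0^2<a_0$. So all leaves have the same amplitude $ta_0$, and (10) reduces to (6).

The expression for $\nu$ in (6) decreases strictly from $+\infty$ to $-\sqrt m$. Indeed, for $t^2\le\frac12$ its derivative has the sign of
$$
-1+3t^2-m(2m-1)t^4(3-t^2)\le-1+3t^2-15t^4<0 .
$$
So $t$ is unique. Finally, $a_0$ is the strict maximum and all children have positive amplitude. Reattachment would therefore have lowered $F$ unless the original graph was this star.

*Family B.* Put $P=|a|^2$, and put $x_s=a_pa_{p'}$ for an edge $s=\{p,p'\}$. Since $|a|^4-\frac12\sum a_p^4=\frac12P^2+\sum_{\{p,p'\}}a_p^2a_{p'}^2$, summed over all pairs of distinct vertices,

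$$
F_\Gamma(a)\ge-\nu P+\tfrac12P^2+\sum_s(x_s^2-2x_s).\tag{11}
$$

We use Stanley's theorem [9]: the largest adjacency eigenvalue of a simple graph with $m$ edges is at most $(\sqrt{1+8m}-1)/2$, with equality only for a complete graph together with isolated vertices. Here the bound is $n-1$, so

$$
\sum_sx_s\le\tfrac12(n-1)P.\tag{12}
$$

The right side of (11) is strictly convex in $(P,x)$. Let $x_*=(\nu+n-1)/(2n-1)$. The point $P=nx_*$, $x_s=x_*$ satisfies the optimality conditions under (12), with multiplier $2(1-x_*)>0$. It is therefore the unique minimizer. Its value is negative and is attained by constant amplitudes on $K_n$. Conversely, equality in (12) forces $\Gamma$ to be $K_n$ with isolated vertices, and forces $a$ to be its leading eigenvector.

*Family A, $m=1$.* Use (11) and (12) with $n=2$. Every pair with $0\le x_1\le P/2$ is realized on a single edge, with equality in (11). The unique optimal pair has negative energy and $x_1>0$. Equality in (11) then forces all other amplitudes to vanish, and $(P,x_1)$ determines the remaining two up to exchange. $\square$

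We also need a stability property. On the optimal component, the matrix

$$
M=\lambda\,\mathrm{Id}-\mathcal A-2\operatorname{diag}(a_p^2)+2aa^T\tag{13}
$$

is positive definite, and $\lambda>0$ by (9). To see the first claim, write $M=\frac12(M_-+M_+)$ with
$$
M_-=\lambda\,\mathrm{Id}-\mathcal A-\operatorname{diag}(a_p^2),\qquad M_+=M_--2\operatorname{diag}(a_p^2)+4aa^T .
$$
By (9) and the Perron–Frobenius theorem, $M_-$ is positive semidefinite with kernel spanned by $a$. The matrix $M_+$ is half the Hessian of $F$ at a minimum, so it is positive semidefinite. Finally, $a^TM_+a=4|a|^4-2\sum a_p^4>0$.

### 1.5 Calculating ground states: proof of Theorem 1

The functional $V$ is linear in the ensemble. By ergodic decomposition it suffices to treat ergodic ensembles.

Let $F$ denote (8) for the star or for $K_n$. A planform (5) with arbitrary $a_j,\beta_s\ge0$ and random phases has energy

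$$
V=\tfrac32\sum_s(\beta_s-1)^2+\alpha^2\Big[F(a)+2\sum_{s=\{i,j\}}(\beta_s-1)\big(|a|^2-a_ia_j\big)\Big].\tag{14}
$$

In particular, the value $\alpha^2F_*$ is attainable. We prove the following claim.

> For small $\alpha$, every ergodic ensemble with $V\le\alpha^2F_*$ is either a planform, up to rotation or reflection, or has strictly higher energy than some planform.

It suffices to take any sequence of such ensembles with $\alpha\to0$ and to prove the claim along a subsequence. All $O$ and $o$ terms below refer to this sequence.

**Step 1: the scalar maps are nearly stripes.** Write
$$
I=|\zeta|^2,\qquad P=\langle I\rangle,\qquad S=\langle\zeta^2\rangle,\qquad A_p=\Pi_p\zeta .
$$
Apply Lemma 2 to each $u_s$. Then

$$
V=\sum_s\big[\tfrac32(\beta_s-1)^2+\tfrac14D_s\big]+\alpha^2H.\tag{15}
$$

Hence $H\le F_*<0$. Since $H\ge\frac12\|I\|_2^2-R\|I\|_2$, we get $\|I\|_2\le2R$ and $H\ge-R^2/2$. It follows that
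$$
\beta_s-1=O(\alpha),\qquad D_s=O(\alpha^2),\qquad \beta_s-b_s=O(D_s),\qquad \|w_s\|_2=O(\sqrt{D_s}).
$$
With $\Phi_s=B_s^2/b_s$ we have

$$
\langle u_s^2I\rangle=2\beta_sP+2b_s\operatorname{Re}(\bar\Phi_s\Pi_{2q_s}I)+\langle w_sI\rangle,\tag{16}
$$

and therefore

$$
H_0:=-\nu P+\tfrac12\langle I^2\rangle+2\sum_s\operatorname{Re}(\bar\Phi_s\Pi_{2q_s}I)\le F_*+O(\alpha).\tag{17}
$$

**Step 2: reduction to a graph.** Join two points of the unit circle if they differ by $\pm2q_s$ for some $s$. Each scalar map contributes exactly two edges, which are negatives of each other. Different maps contribute different edges. The endpoints of an edge of the map $\{i,j\}$ have ratio $(\omega_i/\omega_j)^{\pm1}$.

By (G1), no path connects a point to its negative. The components therefore come in distinct pairs $C,-C$. Keep the countably many pairs that contain an edge or a nonzero mode of $\zeta$. Choose one component from each, and call their union $\mathcal H$. The graph on $\mathcal H$ has exactly one edge for each scalar map. In family A it has no cycle, again by (G1).

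We fold the opposite modes onto $\mathcal H$. For $\theta\in[0,2\pi]$ and $p\in\mathcal H$, put
$$
A_p^\theta=A_p+e^{i\theta}\bar A_{-p},\qquad P^\theta=P+\operatorname{Re}(e^{-i\theta}S).
$$
Each $A_p^\theta$ lies in the range of $\Pi_p$, so its modulus is constant. If $\zeta_c=\zeta-\sum_pA_p$, then
$$
P^\theta-\sum_{p\in\mathcal H}|A_p^\theta|^2=\langle|\zeta_c|^2\rangle+\operatorname{Re}\big(e^{-i\theta}\langle\zeta_c^2\rangle\big)\ge0 .
$$
Denote the average over $\theta$ by $\operatorname{av}$. Direct expansion gives

$$
\begin{aligned}
&\operatorname{av}P^\theta=P,\qquad \operatorname{av}(P^\theta)^2=P^2+\tfrac12|S|^2,\\
&\operatorname{av}|A_p^\theta|^4=|A_p|^4+|A_{-p}|^4+4|A_p|^2|A_{-p}|^2,\\
&\operatorname{av}A_p^\theta\overline{A_{p'}^\theta}=A_p\bar A_{p'}+A_{-p'}\bar A_{-p}=\Pi_{2q_s}I\qquad\text{if }p-p'=2q_s .
\end{aligned}\tag{18}
$$

The last equality is Lemma 1(a). Lemma 1(c) now reads
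$$
\tfrac12\langle I^2\rangle\ge\operatorname{av}\Big[(P^\theta)^2-\tfrac12\sum_{p\in\mathcal H}|A_p^\theta|^4\Big].
$$

Let $\Gamma$ consist of the $m$ edges in $\mathcal H$, their endpoints, and one isolated vertex $\infty$. This graph is admissible. Put $a_p^\theta=|A_p^\theta|$ at the endpoints, and choose $a^\theta_\infty\ge0$ so that $|a^\theta|^2=P^\theta$. The sum of $|A_p^\theta|^4$ over the isolated points of $\mathcal H$ is at most $(a_\infty^\theta)^4$. Hence

$$
H_0\ge\operatorname{av}F_\Gamma(a^\theta)+2\sum_s\Big[\operatorname{Re}(\bar\Phi_s\Pi_{2q_s}I)+\operatorname{av}a_p^\theta a_{p'}^\theta\Big],\tag{19}
$$

where $p,p'$ are the endpoints of edge $s$, ordered so that $p-p'=2q_s$. Every bracket is nonnegative by (18), and $F_\Gamma\ge F_*$. By (17), every bracket tends to zero and $\operatorname{av}F_\Gamma(a^\theta)\to F_*$.

Each $(a_p^\theta)^2$ is a trigonometric polynomial of degree at most one with bounded coefficients. Pass to a subsequence on which these coefficients converge and the abstract graph $\Gamma$ is fixed. The limit of $a^\theta$ is continuous in $\theta$ and attains $F_*$ for every $\theta$. By Lemma 3 there are finitely many minimizers, so the limit is a single minimizer $a$, independent of $\theta$. Let $C$ be its supporting component. For $p\in C$ we obtain
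$$
|A_p|^2+|A_{-p}|^2\to a_p^2,\qquad A_pA_{-p}\to0 .
$$

On a further subsequence, one of $A_p,A_{-p}$ tends to zero for each $p\in C$. Adjacent vertices must make the same choice, since otherwise $\Pi_{2q_s}I\to0$ and the bracket in (19) has a positive limit. The component is connected. After replacing $C$ by $-C$ if necessary, we therefore have

$$
|A_p|\to a_p\ \ (p\in C),\qquad P':=P-\sum_{p\in C}|A_p|^2\to0,\qquad \bar\Phi_sA_p\bar A_{p'}\to-a_pa_{p'}.\tag{20}
$$

**Step 3: the wavevectors.** In family A, $C$ is a star with one edge for each map. Rotating its center to $1$ puts its leaves at $\omega_j^{\pm1}$.

In family B, $C$ is complete. Rotate one vertex to $1$. The other $n-1$ vertices, and their mutual ratios, all have the form $\omega_i/\omega_j$. By (G1), the ratio of $\omega_i/\omega_j$ and $\omega_k/\omega_l$ has this form only if $i=k$ or $j=l$. Ordered pairs that pairwise agree in one coordinate all agree in the same coordinate. So $C$ is a rotated copy of $\{\omega_j\}$ or of $\{\bar\omega_j\}$.

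**Step 4: all other modes vanish exactly.** Decompose $\zeta=\zeta_C+\zeta_{-C}+\zeta''$ into the modes in $C$, the modes in $-C$, and the remainder. Put
$$
I_C=|\zeta_C|^2,\qquad y_p=\frac{A_{-p}A_p}{|A_p|}\ \ (p\in C),\qquad P''=\langle|\zeta''|^2\rangle,\qquad \delta^2=P'+\langle|\zeta''|^4\rangle .
$$
The $y_p$ are translation invariant, hence constants, and $P'=|y|^2+P''$.

We compare with the ensemble in which $\zeta$ is replaced by $\zeta_C$ and $u_s$ by $2\sqrt{\beta_s/b_s}\operatorname{Re}B_s$. Denote its energies by $\hat V$ and $\hat H$.

We have $S=2\sum_{p\in C}|A_p|y_p+\langle\zeta''^2\rangle$ and $\kappa(\zeta'')\ge\langle|\zeta''|^4\rangle-3P''^2$. Lemma 1(b) with $\Sigma=C\cup-C$, together with (20), gives

$$
\tfrac12\langle I^2-I_C^2\rangle\ge2|a|^2P'+2|a^Ty|^2-2\sum_{p\in C}a_p^2|y_p|^2+\tfrac12\langle|\zeta''|^4\rangle-o(P').
$$

In (16), the edge of map $s$ that lies in $-C$ contributes
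$$
2b_s\operatorname{Re}(\bar\Phi_sA_{-p'}\bar A_{-p})=-2\operatorname{Re}(y_{p'}\bar y_p)+o(P').
$$
The contribution of the edge in $C$ differs between the two ensembles by $O(\beta_s-b_s)=O(D_s)$. The terms proportional to $P$ differ by $(-\nu+o(1))P'$. Adding these, and using the matrix (13),

$$
H-\hat H\ge \bar y^TMy+\lambda P''+\tfrac12\langle|\zeta''|^4\rangle-o(P')-O\Big(\sum_sD_s\Big)+\sum_s\langle w_sI\rangle.\tag{21}
$$

Since $M$ is positive definite and $\lambda>0$, the first four terms are eventually at least $c\delta^2$, with a fixed $c>0$.

It remains to estimate the backreaction $\langle w_sI\rangle$. The field $\zeta_C$ is bounded, so $\|I-I_C\|_2=O(\delta)$ and
$$
\langle w_s(I-I_C)\rangle=O(\delta\sqrt{D_s}).
$$
The term $\langle w_sI_C\rangle$ involves only the components $\Pi_Gw_s$ with $G$ a difference of two points of $C$. These vanish for $G=0,\pm2q_s$. For any other such $G$, Lemma 1(a) writes $\Pi_Gw_s=\Pi_Gu_s^2$ as a sum of at most two products of modes of $u_s$. If one of these modes had wavevector $\pm q_s$, then $|G|^2=\pm G\cdot2q_s$, contrary to (G2). All other modes have squared modulus at most $\beta_s-b_s$. Hence $\langle w_sI_C\rangle=O(D_s)$.

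Inserting these bounds into (15) gives, for small $\alpha$,
$$
V-\hat V\ge\big(\tfrac14-O(\alpha^2)\big)\sum_sD_s+c\alpha^2\delta^2-O(\alpha^2)\,\delta\sum_s\sqrt{D_s}\ \ge\ \tfrac18\sum_sD_s+\tfrac12c\alpha^2\delta^2 .
$$
So $V>\hat V$ unless $\zeta=\zeta_C$ and every $u_s$ is a stripe pattern. Shifting a stripe pattern lowers $\hat V$ further unless $\bar\Phi_sA_p\bar A_{p'}$ is negative real, which is the phase relation in (5). By (G1), translations move $(\phi_0,\dots,\phi_N)$ densely in the torus, so the phases are independent and uniform. This proves the claim.

**Step 5: the amplitudes.** By the claim, it remains to minimize (14) over $a,\beta\ge0$. This function is coercive, so ground states exist. By Step 1 and Lemma 3, its minimizers have $\beta_s\to1$, and $a$ approaches the minimizers of $F$. Stationarity in $\beta_s$ gives the formula in Theorem 1. After substitution, $a$ is a critical point of
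$$
F_\alpha(a)=F(a)-\tfrac23\alpha^2\sum_{s=\{i,j\}}\big(|a|^2-a_ia_j\big)^2 .
$$

Let $i,j$ be two leaves in family A, or any two vertices in family B. By symmetry, $(\partial_i-\partial_j)F_\alpha=2(a_i-a_j)Q$ for a polynomial $Q$ in $a$ and $\alpha$. We evaluate $Q$ at $\alpha=0$ and the minimizer of Lemma 3.

- In family A, $Q=\lambda-3a_1^2=1/t-2a_1^2$. This is positive because $a_1^2=t\,a_0a_1<t$ and $2t^2<1$.
- In family B, $Q=\lambda+1-3x_*=n-2x_*>0$.

Thus $a_i=a_j$ for small $\alpha$. In family B, solving for the common amplitude gives (7). $\square$

### 1.6 Interaction induced aperiodic layouts: proof of Theorem 2

**The phase boundary.** For $m=1$ the zero set is empty or a union of lines, so there are no pinwheels. For $m\ge2$, the value $t=1/m$ in (6) corresponds to $\nu=\nu_m$, and $t$ decreases with $\nu$. For small $\alpha$, the case $\nu>\nu_m$ therefore gives $a_0>ma_1$, and $\zeta$ has no zeros. This proves assertion 1. The case $\nu<\nu_m$ gives $a_1<a_0<ma_1$.

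**Existence of pinwheels.** Call $(W_0,\dots,W_N)\in\mathbb C^{N+1}$ a *polygon* if $|W_j|=a_j$ and $\sum W_j=0$. The field $\sum W_je^{ip_j\cdot x}$ then vanishes at the origin, with Jacobian determinant

$$
d(W)=\sum_{1\le i<j\le N}(G_i\times G_j)(W_i\times W_j).\tag{22}
$$

In family A, divide the leaves into two groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and let the center form a third group. Since $a_1<a_0<ma_1$, there is a nondegenerate triangular polygon in which $W_j$ is constant on each group. Then $d(W)$ is a nonzero multiple of $\sum G_i\times G_j$, with $i$ in the first group and $j$ in the second. By (G3), $d(W)\ne0$. The same holds for $\bar W$.

In family B, let the $W_j/a_0$ be the $n$-th roots of unity in any order. The coefficients $W_i\times W_j/a_0^2$ in (22) are algebraic and not all zero. By (G3), $d(W)\ne0$.

The density formula (24) in Methods now gives $0<\rho<\infty$.

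**Periodicity.** For $N=2$, the field $\zeta e^{-ip_0\cdot x}$ is a periodic function of $G_1\cdot x$ and $G_2\cdot x$. The pinwheels thus form a crystal.

Let $N\ge3$, and suppose that translation by $v$ maps all pinwheels to zeros. Take a polygon with $d(W)\ne0$. By (G1), suitable translates of $\zeta$ converge in $C^1_{\rm loc}$ to $\sum W_je^{ip_j\cdot x}$. These translates have pinwheels that converge to the origin. Hence

$$
\sum_jc_jW_j=0,\qquad c_j=e^{ip_j\cdot v}.\tag{23}
$$

In family B, exchanging two roots of unity in (23) gives $c_i=c_j$. In family A, apply (23) to the triangle and to its conjugate. Their side vectors span the subspace of $\mathbb C^3$ with coordinate sum zero. So the mean of the $c_j$ over each group equals $c_0$. Since all $|c_j|=1$, again all $c_j$ are equal.

Thus the numbers $l_j=G_j\cdot v/2\pi$ are integers. Any three planar vectors satisfy
$$
(G_2\times G_3)G_1+(G_3\times G_1)G_2+(G_1\times G_2)G_3=0 .
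$$
Taking the scalar product with $v$ and using (G3) gives $l_1=l_2=l_3=0$. Hence $v=0$, which completes assertion 2.

**Density $\pi$ with six scalar maps.** Four complex numbers of equal modulus sum to zero exactly when they cancel in pairs. For $n=4$, the zero set is therefore a union of three shifted lattices, one for each pairing. A point common to two of them corresponds to a collinear polygon, which almost surely does not occur (see Methods). Adding the three densities gives
$$
\rho=|(\omega_0-\omega_1)\times(\omega_2-\omega_3)|+|(\omega_0-\omega_2)\times(\omega_1-\omega_3)|+|(\omega_0-\omega_3)\times(\omega_1-\omega_2)| .
$$

For $\omega_1=e^{i\pi/4}$ and $\omega_2=i$, the right side equals $2(\sqrt2-1)<\pi$ at $\omega_3=1$ and $4>\pi$ at $\omega_3=-1$. Choose $\omega_1,\omega_2$ near these values such that $\omega_1,\omega_2,\pi$ are algebraically independent. This is possible because $\pi$ is transcendental. By continuity, some $\omega_3$ makes the right side equal to $\pi$. The field $\mathbb Q(i,\omega_1,\omega_2,\omega_3)$ then contains $\pi$, so it has transcendence degree three. The directions are therefore generic, which proves assertion 3.

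Assertion 4 is proved in Methods. $\square$

## Discussion

**Summary of results.** For two families of wavelengths and a sufficiently weak OP map, we determined the near-threshold ground states of a local coordinated optimization model. Each scalar map forms stripes and links two OP modes. Generic wavelengths allow only forests of links, and the best forest is a star. Tuned wavelengths allow a complete graph, which spreads the power evenly over $n$ modes. In the pinwheel-rich range, four or more modes give an aperiodic layout.

**Comparison to previous work.** The energy and the regime $r_z\ll r$ are taken from [7]. The resonance between two OP modes and one stripe map of longer wavelength was observed in [8], with a higher order product-type coupling. It is the building block of our graphs. Our results do not conflict with the multi-map simulations in [8], which used a different energy. They show that periodicity is forced neither by the near-threshold limit nor by coordinated optimization as such.

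Equal-amplitude planforms without opposite modes are the essentially complex planforms of long-range interaction models [2]. Their pinwheel density for many modes was calculated in [3], and the value $\pi$ for isotropic Gaussian waves is known from [10]. What is new here is that a local inter-map coupling selects such fields as ground states.

The idea that additional length scales can stabilize quasiperiodic order is established in the theory of quasicrystals and Faraday waves [11–13]. The geometric fact behind Lemma 1, that four vectors of equal length can only cancel in pairs, underlies Zygmund's $L^4$ estimate [14]. Viewing minimizers from a random point follows the approach of Sandier and Serfaty to vortex lattices [15].

**Conditions and limitations.** Aperiodicity needs no tuning of wavelengths, but our results on the density $\pi$ do. In family A with $m\ge2$ and small $\alpha$, the central mode carries more than half of the power, by (6). We have not estimated $\alpha_0$, which may decrease with the number of maps. We have not treated biased scalar maps, direct coupling among them, or the dynamics of optimization. At a fixed $r>0$ we do not prove exact quasiperiodicity. Theorem 3 gives local convergence and a diverging shortest period, and it allows defects on a vanishing fraction of the area.

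**Conclusions.** In the near-threshold limit, aperiodicity and a pinwheel density of $\pi$ do not by themselves imply long-range interactions within the OP map. The mechanism found here has its own signature, given by (5). Twice the wavevector of each scalar map is a chord between two spectral peaks of the OP map.

## Methods

### Fourth moments of critical ensembles

We prove Lemma 1, using three standard facts about stationary fields.

First, for $\chi\in C_c^\infty(\mathbb R^2)$ the multiplier $\chi(-i\nabla)$ is convolution with a Schwartz function, so it is bounded on $L^4$. Second, if two fields in $L^4$ have compact spectra, the spectrum of their product lies in the sum of these spectra. Third, if $\chi(0)=1$, then $\chi((-i\nabla-p)/h)f\to\Pi_pf$ in $L^4$ as $h\to0$. For bounded $f$ this follows from the spectral theorem and a uniform $L^\infty$ bound. It extends to $L^4$ because the operators are uniformly bounded.

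**Part (a).** If $\Pi_G=0$, both sides vanish, since each $A_p\bar A_{p'}$ lies in the range of $\Pi_G$. Otherwise let $\Phi$ be an element of this range with $|\Phi|=1$. Then $\langle|f|^2\bar\Phi\rangle$ is the inner product of $f$ and $\Phi f$. Their spectra lie on the circle and on its translate by $G$. These circles meet in at most two points, and only the spectral projections at those points contribute. Since $\Pi_p(\Phi f)=\Phi A_{p-G}$, the formula follows.

**Additivity of $\kappa$.** For $f_1,\dots,f_4\in L^4$ with spectra on the circle, let
$$
K(f_1,f_2,f_3,f_4)=\langle f_1f_2f_3f_4\rangle-\langle f_1f_2\rangle\langle f_3f_4\rangle-\langle f_1f_3\rangle\langle f_2f_4\rangle-\langle f_1f_4\rangle\langle f_2f_3\rangle .
$$
We show that $K=0$ if the product of the four spectra contains no quadruple lying on one line through the origin. By compactness and a smooth partition of unity, we may assume that the spectra lie in arbitrarily small arcs around points $c_1,\dots,c_4$ that are not on such a line.

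If $\sum c_i\ne0$, all four terms of $K$ vanish. If $\sum c_i=0$, we can relabel so that $c_2=-c_1$, $c_4=-c_3$ and $c_3\ne\pm c_1$. The last two terms then vanish. For vectors of equal length, the sum is perpendicular to the difference. So the spectrum of $f_1f_2$ lies in a narrow double cone around the line $c_1^\perp$, and that of $f_3f_4$ lies in one around $c_3^\perp$. These cones meet only at the origin. By ergodicity, $\langle f_1f_2f_3f_4\rangle=\langle f_1f_2\rangle\langle f_3f_4\rangle$, and $K=0$.

Since $\kappa(f)=K(f,f,\bar f,\bar f)$, the functional $\kappa$ is additive on fields whose spectra lie in disjoint closed sets that are symmetric under $p\mapsto-p$.

**Part (b).** Choose $0\le\chi\le1$ with $\chi=1$ near the origin, and put
$$
f^h=f-\sum_{p\in\Sigma}\chi\big((-i\nabla-p)/h\big)f .
$$
For small $h$ the spectrum of $f^h$ avoids a neighborhood of $\Sigma$, and $f^h\to f''$ in $L^4$. Apply additivity to $f^h$ and the pairs $A_p+A_{-p}$, and let $h\to0$. The result follows from the direct computation
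$$
\kappa(A_p+A_{-p})=-|A_p|^4-|A_{-p}|^4-4|A_p|^2|A_{-p}|^2 .
$$

**Part (c).** Let $\mu$ be the spectral measure of $f$. A nonempty $\Sigma$ cuts the circle into sets $U$, each a pair of opposite open arcs. Smooth multipliers split $f^h$ into pieces with spectra in compact subsets of these sets. Every field $g$ satisfies $\kappa(g)\ge-3\langle|g|^2\rangle^2$. By additivity, and letting $h\to0$,
$$
\kappa(f'')\ge-3\sum_U\mu(U)^2\ge-3\langle|f|^2\rangle\max_U\mu(U).
$$
The maximum is arbitrarily small if $\Sigma$ contains the large atoms of $\mu$ and is fine enough. Part (b) now gives (c). $\square$

### Pinwheel density of planforms

Assume the hypotheses of assertion 2 of Theorem 2. On the torus of phases $\mathbb T^{N+1}$, put $W_j=a_je^{i\psi_j}$ and $Z(\psi)=\sum W_j$. The non-collinear polygons form a submanifold $\mathcal M\subset\{Z=0\}$ of codimension two. The normal Jacobian of $Z$ is
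$$
g=\Big(\sum_{0\le i<j\le N}(W_i\times W_j)^2\Big)^{1/2}.
$$
Put $d\sigma=(2\pi)^{-N-1}g^{-1}\,d\mathrm{vol}_{\mathcal M}$.

The map $(\psi,x)\mapsto(\psi_j-p_j\cdot x)_j$ from $\mathcal M\times\mathbb R^2$ to $\mathbb T^{N+1}$ has Jacobian $|d(W)|/g$. The preimages of $\phi$ correspond to those zeros of the planform with phases $\phi$ whose polygon is not collinear.

Collinear polygons do not exist for $N=2$. For $N\ge3$ they form finitely many circles, whose translates fill a null set of phases. By Sard's theorem, almost every planform therefore has only simple zeros. The area formula gives

$$
\rho=4\pi^2\int_{\mathcal M}|d(W)|\,d\sigma.\tag{24}
$$

This is finite, because $|d(W)|/g$ is bounded by (22) and the bounded semialgebraic manifold $\mathcal M$ has finite volume. It is positive as soon as $d(W)\ne0$ for one polygon.

### The limit of many maps

We prove assertion 4 of Theorem 2. Zeros do not depend on normalization, so take $a_j=n^{-1/2}$. Write $Z=\zeta(0)$ and $Y=\nabla\zeta(0)\in\mathbb C^2$, so that $d(W)=Y_1\times Y_2$ on $\mathcal M$.

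For odd $n$ there are no collinear polygons, so $0$ is a regular value of $Z$. By the coarea formula, for any continuous weight $h$ on the torus, the distribution of $Z$ weighted by $h$ has a density that is continuous near $0$. Its value at $0$ is $\int h\,d\sigma$. Fourier inversion gives, for $\eta\in\mathbb C^2$ and $n\ge9$,

$$
\int e^{i\operatorname{Re}(\bar\eta\cdot Y)}\,d\sigma=\frac1{4\pi^2}\int_{\mathbb C}\ \prod_{j=0}^{n-1}J_0\Big(\frac{|\xi-i\,\eta\cdot p_j|}{\sqrt n}\Big)\,d^2\xi ,\tag{25}
$$

where $\eta\cdot p=\eta_1p^{(1)}+\eta_2p^{(2)}$ for a real vector $p$. To justify the inversion, note that $|J_0(x)|\le(1+cx^2)^{-1/4}$ for some $c>0$. The product in (25) is therefore bounded, uniformly in $n$, by the integrable function
$$
\Big(1+\tfrac c8\,(|\xi|-|\eta|)_+^2\Big)^{-2}.
$$

Since the directions become uniformly distributed, the product converges to $\exp(-|\xi|^2/4-|\eta|^2/8)$. So (25) converges to $\pi^{-1}e^{-|\eta|^2/8}$. The image of $\sigma$ under $Y$ thus converges weakly to $1/\pi$ times a centered Gaussian distribution, with four independent real components of variance $1/4$.

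To pass to the limit in (24) we need uniform integrability. Split the modes into two halves of nearly equal size, so that $Z=Z'+Z''$ and $Y=Y'+Y''$. By the same Bessel bound, for large $n$ the variable $Z''$ has a continuous density $f$ that is bounded uniformly in $n$. By independence,
$$
\int|Y'|^4\,d\sigma=\big\langle|Y'|^4f(-Z')\big\rangle=O(1),
$$
and likewise for $Y''$. A standard Gaussian $2\times2$ matrix has mean absolute determinant $1$. Hence
$$
\rho\longrightarrow4\pi^2\cdot\frac1\pi\cdot\frac14=\pi .
$$

Finally, the central limit theorem shows that the finite-dimensional distributions of $\zeta$ converge to those of the stated Gaussian field. Every partial derivative of $\zeta$ has mean square at most one, so the convergence holds in $C^1_{\rm loc}$. A smooth Gaussian field from $\mathbb R^2$ to $\mathbb R^2$ with bounded one-point density almost surely has only simple zeros [16, Proposition 6.5]. At such fields the zero set, viewed as a locally finite measure, depends continuously on the field in $C^1_{\rm loc}$. This proves convergence of the pinwheel pattern. $\square$

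### Minimizers of the full energy

We prove Theorem 3. Minimizers of (1) exist in $H^2$ by the direct method. Let $V_{\min}$ be the ground state energy.

**Upper bound.** Take an optimal planform and round each $p_j$ to a nearest point of $(4\pi/L)\mathbb Z^2$. All fields in (5) then fit on the torus. The value of $V$ depends on the wavevectors only through the vanishing of finitely many rational combinations. By (G1), it is unchanged for large $L$. The first term of (2) is $O(1/(rL^2))$. Thus (2) is at most $V_{\min}+o(1)$ for minimizers.

**Compactness.** The integrand of $V$ is at least $c(|\zeta|^4+\sum u_s^4)-c'$, with constants $c,c'>0$ independent of $r$ and $L$. So the fourth moments of the rescaled minimizers are bounded, and the left sides of (4) have mean square $O(r)$. By Parseval's identity, the derivatives up to second order have bounded mean squares. Seen from a random point, the $H^2$ norms and hence the supremum norms on each fixed disc are bounded in probability.

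The Euler–Lagrange equations are
$$
(1+\Delta)^2\zeta=\frac{\alpha r}3\Big(R-|\zeta|^2-\sum_su_s^2\Big)\zeta,\qquad (k_s^2+\Delta)^2u_s=\frac r3\big(3-u_s^2-2\alpha^2|\zeta|^2\big)u_s .
$$
Interior elliptic estimates therefore bound the local $H^4$ norms in probability. Hence the distributions are tight in $C^1_{\rm loc}$.

**Identification of limits.** Every limit distribution is translation invariant. It satisfies (4) weakly, so its fields are smooth. By Fatou's lemma it has finite fourth moments and $V\le V_{\min}$. It is therefore a ground state.

**Periods.** Suppose that, along a subsequence, the pinwheel sets have nonzero periods of length at most $\ell$. Passing to integer multiples and a further subsequence, we obtain periods converging to a vector $v$ with $\ell\le|v|\le2\ell$. By the convergence just proved, suitable translates of the minimizers converge in $C^1_{\rm loc}$ to an optimal planform. Each of its pinwheels is a limit of pinwheels of the minimizers, so translation by $v$ maps it to a zero. This contradicts Theorem 2.

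**Local densities.** In family B, the OP map of an ergodic ground state is unique in distribution up to rotation and reflection. Almost surely all its zeros are simple, and none lies on a given circle. The number of pinwheels of the minimizer in a random disc of radius $\ell$ therefore converges in distribution to that of the planform. By the ergodic theorem, the latter number per area $\Lambda^2$ converges in probability to $\rho$ as $\ell\to\infty$. This proves the last assertion. $\square$
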